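# A Simple Sampling Scheme for Euclidean Fair-Range Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair-range clustering, facilities carry demographic labels, and the number of opened facilities with each label must lie in a prescribed range. Zhang et al. (NeurIPS 2024) proved that the Euclidean fair-range $k$-median and $k$-means problems admit $(1+\varepsilon)$-approximation schemes parameterized by the numbers of opened facilities and labels. Their proof combines a coreset, two embeddings, leader guessing, color coding, and nets. We give a short, self-contained proof based on one rule: sample a batch of clients in proportion to their current costs, guess a label set, and open the unopened facility with that label set nearest to the mean of the batch. The rule handles both objectives, and for fixed parameters the algorithm runs in linear time.

## 1 Introduction

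Center-based clustering summarizes a set of clients by a few representatives. In the *$k$-median* and *$k$-means* problems, at most $k$ facilities are opened, and each client pays its distance, or its squared distance, to the closest one. When the facilities stand for people, the cheapest summary may ignore some demographic groups and over-represent others. *Fair-range clustering* prevents this by giving each group a minimum and a maximum number of representatives.

Formally, an instance $(\ell,k,\mathcal C,\mathcal F,\vec\alpha,\vec\beta,\rho,\tau)$ has clients $\mathcal C$, facilities $\mathcal F$, a label set $\tau(f)\subseteq\{1,\dots,\ell\}$ for each facility $f$, and positive integers $\alpha_t\le\beta_t$ for each label $t$. A set $\mathcal H\subseteq\mathcal F$ is *feasible* if $|\mathcal H|\le k$ and every label $t$ occurs on at least $\alpha_t$ and at most $\beta_t$ of its members. We seek a feasible set minimizing $\sum_{c\in\mathcal C}\delta^\rho(c,\mathcal H)$, where $\delta(c,\mathcal H)$ is the distance from $c$ to $\mathcal H$. The cases $\rho=1$ and $\rho=2$ are the *fair-range $k$-median* and *fair-range $k$-means* problems.

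Even deciding feasibility is NP-hard [Thejaswi et al., 2021], so it is natural to treat $k$ and $\ell$ as parameters. Thejaswi et al. [2022] obtained constant-factor approximations in general metrics under this parameterization. For $n$ points in $\mathbb R^d$, Zhang et al. [2024] obtained a randomized $(1+\varepsilon)$-approximation in $2^{(k/\varepsilon)^{O(1)}+k\ell}n^{O(1)}$ time, plus the time for an initial projection of the input.

To our knowledge, theirs is the only previous proof of this theorem. It first shrinks the instance with a fast Johnson–Lindenstrauss transform [Ailon and Chazelle, 2009], a coreset [Chen, 2009], and a terminal embedding [Narayanan and Nelson, 2019]. It then guesses a leader and an annulus for each optimal facility, as in Cohen-Addad et al. [2019]. Finally, it separates the annuli by color coding and searches a net [Har-Peled and Mendel, 2006] in each.

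In this paper we prove the theorem without any of these tools; see Theorem 1 in Section 3.4. We return to approximating a center by the mean of a sample, an approach that Zhang et al. set aside because a mean need not be an admissible facility. It turns out that the admissible facility *nearest* to the mean is good enough, for both objectives. The proof uses only a variance computation and the inequalities of Markov, Cauchy–Schwarz, and Minkowski.

One term in the running time needs comment. Zhang et al. write the projection time as $O(d\log d)$. This is the cost of projecting one point, and projecting the whole input takes $O(nd\log d)$ time. Our corresponding costs are $O(d)$ per point and $O(nd)$ in total, so Theorem 1 implies their bound under either way of counting. We state the total, since the time to read the input cannot be avoided (Appendix F).

### 1.1 Other Related Work

When centers may be placed anywhere in $\mathbb R^d$, sampling gives linear-time approximation schemes for fixed $k$ [Kumar et al., 2010, Jaiswal et al., 2014, Bhattacharya et al., 2018]. The closest to ours is the $k$-means scheme of Jaiswal et al. [2014]. It takes each new center to be a mean of points drawn by $D^2$-sampling [Arthur and Vassilvitskii, 2007], and it relies on the sampling lemma of Inaba et al. [1994]. We borrow its outline: either the current centers are already good, or the sampling distribution dominates a multiple of the uniform distribution on a new cluster.

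Our other ingredients also have precedents. Goyal et al. [2020] open facilities nearest to individual sampled clients and obtain $(3^\rho+\varepsilon)$-approximations in general metrics. Guessing label sets is due to Thejaswi et al. [2022]. The inverse-distance weights that we use for $k$-median are a smoothed form of those of Weiszfeld [1937]. What we add is the nearest-facility guarantee for both objectives (Lemma 2) and an exchange argument that preserves feasibility (Lemma 4).

Fair-range clustering has also been studied with disjoint groups [Hotegni et al., 2023] and with capacities [Gadekar and Thejaswi, 2025]. Bhore et al. [2025] give approximation schemes under matroid constraints in metrics of bounded scatter dimension, a class that does not cover arbitrary finite facility sets in high-dimensional Euclidean space.

### 1.2 Preliminaries

Fix $\varepsilon\in(0,1)$ and a feasible instance with $\rho\in\{1,2\}$, $\mathcal C\neq\emptyset$, $\mathcal C\cup\mathcal F\subset\mathbb R^d$, and $n=|\mathcal C\cup\mathcal F|$. Distinct clients or facilities may share a location. Arithmetic operations and random draws take unit time. For $\mathcal P\subseteq\mathcal C$, $x\in\mathbb R^d$, and $\mathcal H\subseteq\mathcal F$, write

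$$\operatorname{cost}(\mathcal P,x)=\sum_{c\in\mathcal P}\|c-x\|^\rho,\qquad \operatorname{cost}(\mathcal H)=\sum_{c\in\mathcal C}\delta^\rho(c,\mathcal H),$$

with $\operatorname{cost}(\emptyset)=\infty$. Let $opt$ be the optimal cost. Let $N\le\min\{n,2^\ell\}$ be the number of distinct label sets of facilities. We use the parameters

$$\eta=\frac{\varepsilon}{8k},\qquad m=\Big\lceil\frac2{\eta^2}\Big\rceil,\qquad \gamma=\frac{\eta^2}{4k},\qquad q=\frac12\Big(\frac{\gamma\eta}{2}\Big)^m .$$

The first lemma is a variant of the lemma of Inaba et al. [1994]. All lemmas are proved in the appendices.

**Lemma 1** *Let $\lambda$ be a distribution on $\mathcal P\subseteq\mathcal C$, let $o\in\mathbb R^d$, and let $y$ be the mean of $m$ independent draws from $\lambda$. With probability at least $1/2$, every $x$ with $\|x-y\|\le\|o-y\|$ satisfies*

$$\sum_{c\in\mathcal P}\lambda(c)\|c-x\|^2\le(1+2\eta)^2\sum_{c\in\mathcal P}\lambda(c)\|c-o\|^2.\tag{1}$$

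## 2 An Overview of Our Algorithm

The algorithm opens one facility per round. We measure a partial solution $\mathcal H$ by the cost of its best feasible completion $\mathcal S$. We show that a round increases this cost by a factor of at most $(1+2\eta)^2$, with probability bounded below in terms of $k$, $\ell$, and $\varepsilon$ alone.

Suppose that a round guesses the label set of some $o\in\mathcal S\setminus\mathcal H$. Then $o$ competes to be opened, so the winner $x$ is at least as close to the sample mean as $o$ is. If $x\in\mathcal S$, nothing is lost. Otherwise we exchange $o$ for $x$, which changes no label count.

It remains to bound the cost of the exchange. If $\mathcal H$ is already almost as cheap as $\mathcal S$, then so is every set containing $\mathcal H$. If not, we can choose $o$ so that every client in its cluster is sampled with substantial probability. Lemma 1 then shows that, with a fair chance, $x$ serves this cluster almost as well as $o$. For $k$-means we apply the lemma with uniform weights. For $k$-median we use weights roughly proportional to $1/\|c-o\|$, which turn squared distances into distances. These weights appear only in the analysis.

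## 3 The Algorithm

Section 3.1 treats a single cluster, and Section 3.2 finds a cluster that can be sampled. Section 3.3 gives the algorithm. Section 3.4 separates the dimension from the parameters in the running time and proves the theorem.

### 3.1 Serving One Cluster

We say that a distribution $\pi$ on $\mathcal C$ *covers* a set $\mathcal P\subseteq\mathcal C$ if $\mathcal P\ne\emptyset$ and $\pi(c)\ge\gamma/|\mathcal P|$ for every $c\in\mathcal P$.

**Lemma 2** *Suppose that $\pi$ covers $\mathcal P$. Let $o\in\mathbb R^d$, and let $y$ be the mean of $m$ independent draws from $\pi$. With probability at least $q$, every $x$ with $\|x-y\|\le\|o-y\|$ satisfies*

$$\operatorname{cost}(\mathcal P,x)\le(1+2\eta)^2\operatorname{cost}(\mathcal P,o).\tag{2}$$

### 3.2 The Sampling Distribution

For $\mathcal H\subseteq\mathcal F$, define a distribution on the clients by $\pi_{\mathcal H}(c)=\delta^\rho(c,\mathcal H)/\operatorname{cost}(\mathcal H)$. If $\mathcal H=\emptyset$ or $\operatorname{cost}(\mathcal H)=0$, let $\pi_{\mathcal H}$ be uniform instead. The *clusters* $(\mathcal P_o)_{o\in\mathcal S}$ of a nonempty set $\mathcal S\subseteq\mathcal F$ are obtained by assigning each client to a nearest member of $\mathcal S$, with ties broken arbitrarily.

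**Lemma 3** *Let $\mathcal H\subsetneq\mathcal S\subseteq\mathcal F$ and $|\mathcal S|\le k$. If $\operatorname{cost}(\mathcal H)>(1+2\eta)^2\operatorname{cost}(\mathcal S)$, then $\pi_{\mathcal H}$ covers the cluster $\mathcal P_o$ of some $o\in\mathcal S\setminus\mathcal H$.*

### 3.3 Opening the Facilities

Algorithm 1 runs independent *trials*, each consisting of $k$ *rounds*.

> **Algorithm 1:** The sampling scheme
>
> **Input:** A number $\varepsilon\in(0,1)$ and an instance of fair-range clustering
>
> **Output:** A feasible solution, or failure
>
> 1. **repeat** $\lceil2(N/q)^k\rceil$ times
> 2. &emsp; $\mathcal H\Leftarrow\emptyset$;
> 3. &emsp; **repeat** $k$ times
> 4. &emsp;&emsp; Let $y$ be the mean of $m$ independent draws from $\pi_{\mathcal H}$;
> 5. &emsp;&emsp; Draw $\mathcal T$ uniformly from the $N$ label sets of facilities;
> 6. &emsp;&emsp; Among the $f\in\mathcal F\setminus\mathcal H$ with $\tau(f)=\mathcal T$, if any, add one nearest to $y$ to $\mathcal H$;
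> 7. &emsp;&emsp; Record $\mathcal H$ if it is feasible;
> 8. **return** the cheapest recorded set, or failure if there is none.

Let $h\le k$ be the size of a fixed optimal solution. Define $opt(\mathcal H)$ as the minimum cost of a feasible set of size $h$ containing $\mathcal H$, or $\infty$ if there is no such set. In particular, $opt(\emptyset)=opt$.

**Lemma 4** *Suppose that a round starts with $|\mathcal H|<h$ and $opt(\mathcal H)<\infty$. With probability at least $q/N$, it adds a facility $x$ such that $opt(\mathcal H\cup\{x\})\le(1+2\eta)^2\,opt(\mathcal H)$.*

### 3.4 Extensions to Very High Dimensions

Algorithm 1 works in every dimension, and its running time is linear in $d$. When $d$ is superpolynomial in $n$, we also want to keep $d$ from being multiplied by the parameter-dependent factor. For this purpose only, we hash the coordinates. The map and its analysis are standard [Charikar et al., 2004, Thorup and Zhang, 2004].

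**Lemma 5** *Let $\xi\in(0,1)$ and $\tilde d=\lceil10n^2/\xi^2\rceil$. Any $n$ points of $\mathbb R^d$ can be mapped to $\mathbb R^{\tilde d}$, in $O(d+\tilde d)$ time per point, so that with probability at least $9/10$ every squared distance changes by a factor in $[1-\xi,1+\xi]$.*

We can now prove the main result.

**Theorem 1** *Given $\varepsilon\in(0,1)$ and a feasible instance of fair-range clustering with $\mathcal C\cup\mathcal F\subset\mathbb R^d$, $n=|\mathcal C\cup\mathcal F|$, and $\rho\in\{1,2\}$, a randomized algorithm finds a feasible solution of cost at most $(1+\varepsilon)\,opt$ with probability at least $3/4$, in time*

$$O(nd)+2^{(k/\varepsilon)^{O(1)}+k\ell}\,n^{O(1)}.$$

**Proof** We first analyze Algorithm 1. Apply Lemma 4 to each of the first $h$ rounds of a trial, conditioning on the earlier rounds. With probability at least $(q/N)^h\ge(q/N)^k$, these rounds produce a set $\mathcal H$ of size $h$ with

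$$opt(\mathcal H)\le(1+2\eta)^{2k}\,opt\le e^{\varepsilon/2}\,opt\le(1+\varepsilon)\,opt.$$

The only set of size $h$ containing $\mathcal H$ is $\mathcal H$ itself. Hence $\mathcal H$ is feasible, has cost $opt(\mathcal H)$, and is recorded. The probability that no trial succeeds is at most $e^{-2}$.

Grouping the facilities by label set takes $O(n\ell)$ time, and each round takes $O(mnd+k\ell)$ time. We have $m=O(k^2\varepsilon^{-2})$ and $q^{-k}=2^{O(km\log(2k/\varepsilon))}$. Also $N^k\le2^{k\ell}$ and $N^k\ell\le2^{(k-1)\ell}n\ell\le2^{k\ell}n$. Thus Algorithm 1 runs in time

$$2^{O(k^3\varepsilon^{-2}\log(2k/\varepsilon))+k\ell}\,nd.\tag{3}$$

To make the dependence on $d$ additive, apply Lemma 5 with $\xi=\varepsilon/5$, keeping the identities and labels of all points. Then run Algorithm 1 on the image with accuracy $\xi$. The feasible sets are unchanged. If the map succeeds, every cost changes by a factor in $[1-\xi,1+\xi]$, for either value of $\rho$. With probability at least $1-1/10-e^{-2}>3/4$, the approximation ratio is therefore at most

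$$\frac{(1+\xi)^2}{1-\xi}\le1+5\xi=1+\varepsilon.$$

The running time is $O(nd)$ plus (3) with $d$ replaced by $\tilde d=O(n^2\varepsilon^{-2})$, as required. □

## 4 Conclusions

We have derived the approximation schemes for Euclidean fair-range $k$-median and $k$-means from a single sampling rule. The approximation analysis uses just one property of the range constraints: facilities with equal label sets are interchangeable.

We have not optimized the polynomial in the exponent of (3), and we do not claim that it improves on the one implicit in Zhang et al. [2024]. For $k$-means with unrestricted centers, an exponent nearly linear in $k/\varepsilon$ is achievable and conditionally optimal [Cohen-Addad et al., 2026]. It would be interesting to reach that exponent for the fair-range problems by an equally short argument.

## 5 Broader Impact

This work is theoretical. Range constraints control who is represented among the opened facilities. They do not ensure that every group of clients is served well, and an application may need further safeguards.

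## A Proof of Lemma 1

Let $\mu=\sum_c\lambda(c)\,c$ and $V=\sum_c\lambda(c)\|c-\mu\|^2$. Expanding the squares gives, for every point $z$,

$$R(z):=\Big(\sum_c\lambda(c)\|c-z\|^2\Big)^{1/2}=\sqrt{V+\|z-\mu\|^2}.$$

By independence, $\mathbb E\|y-\mu\|^2=V/m\le\eta^2V/2$. By Markov's inequality, with probability at least $1/2$ we have $\|y-\mu\|\le\eta\sqrt V\le\eta R(o)$. On this event, every $x$ with $\|x-y\|\le\|o-y\|$ satisfies

$$\|x-\mu\|\le\|o-y\|+\|y-\mu\|\le\|o-\mu\|+2\eta R(o).$$

The function $r\mapsto\sqrt{V+r^2}$ is increasing and 1-Lipschitz on $[0,\infty)$. Hence $R(x)\le R(o)+2\eta R(o)$, and squaring gives (1). □

## B Proof of Lemma 2

It suffices to find a distribution $\lambda$ on $\mathcal P$ such that $\lambda(c)\le2/(\eta|\mathcal P|)$ for all $c$, and such that (1) implies (2). Indeed, we then have $\pi(c)\ge(\gamma\eta/2)\lambda(c)$ on $\mathcal P$. Every tuple in $\mathcal P^m$ is therefore at least $(\gamma\eta/2)^m$ times as likely under $\pi$ as under $\lambda$. So the event of Lemma 1 has probability at least $q$ under $\pi$.

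If $\rho=2$ or $\operatorname{cost}(\mathcal P,o)=0$, the uniform distribution works. Otherwise $\rho=1$ and $A:=\operatorname{cost}(\mathcal P,o)>0$. With all sums taken over $\mathcal P$, put

$$a_c=\|c-o\|+\frac{\eta A}{|\mathcal P|},\qquad W=\sum_c\frac1{a_c},\qquad\lambda(c)=\frac1{a_cW}.$$

Since $\sum_ca_c=(1+\eta)A\le2A$, Cauchy–Schwarz gives $W\ge|\mathcal P|^2/(2A)$. Together with $a_c\ge\eta A/|\mathcal P|$, this yields $\lambda(c)\le2/(\eta|\mathcal P|)$.

If $x$ satisfies (1), then

$$\begin{aligned}
\Big(\sum_c\|c-x\|\Big)^2&\le\Big(\sum_ca_c\Big)\sum_c\frac{\|c-x\|^2}{a_c}\\
&\le(1+\eta)A\,(1+2\eta)^2\sum_c\frac{\|c-o\|^2}{a_c}\\
&\le(1+2\eta)^3A^2,
\end{aligned}$$

where the first step is Cauchy–Schwarz, the second is (1) multiplied by $W$, and the third uses $a_c\ge\|c-o\|$. Taking square roots gives (2). □

## C Proof of Lemma 3

If $\mathcal H=\emptyset$, then $\pi_{\mathcal H}$ is uniform. It covers the largest cluster, which has at least $|\mathcal C|/k$ clients.

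Otherwise $0<\operatorname{cost}(\mathcal H)<\infty$. Each $c\in\mathcal P_o$ satisfies $\delta(c,\mathcal H)\le\|c-o\|+\delta(o,\mathcal H)$, so Minkowski's inequality gives

$$\operatorname{cost}(\mathcal H)^{1/\rho}\le\operatorname{cost}(\mathcal S)^{1/\rho}+\Big(\sum_{o\in\mathcal S}|\mathcal P_o|\,\delta^\rho(o,\mathcal H)\Big)^{1/\rho}.$$

By hypothesis, the first term on the right is at most $\operatorname{cost}(\mathcal H)^{1/\rho}/(1+2\eta)\le(1-\eta)\operatorname{cost}(\mathcal H)^{1/\rho}$. Since $|\mathcal S|\le k$, some $o\in\mathcal S$ therefore satisfies

$$|\mathcal P_o|\,\delta^\rho(o,\mathcal H)\ge\frac{\eta^\rho}{k}\operatorname{cost}(\mathcal H)>0.$$

In particular, $o\notin\mathcal H$ and $\mathcal P_o\ne\emptyset$.

For $c\in\mathcal P_o$, the inclusion $\mathcal H\subseteq\mathcal S$ gives $\|c-o\|\le\delta(c,\mathcal H)$. By the triangle inequality, $\delta(o,\mathcal H)\le2\delta(c,\mathcal H)$. Hence

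$$\pi_{\mathcal H}(c)\ge\frac{\delta^\rho(o,\mathcal H)}{2^\rho\operatorname{cost}(\mathcal H)}\ge\frac{(\eta/2)^\rho}{k|\mathcal P_o|}\ge\frac\gamma{|\mathcal P_o|}.\qquad\square$$

## D Proof of Lemma 4

Let $\mathcal S\supsetneq\mathcal H$ attain $opt(\mathcal H)$. We first choose $o\in\mathcal S\setminus\mathcal H$ so that, with probability at least $q$ over the mean $y$, every facility $x$ with $\|x-y\|\le\|o-y\|$ satisfies

$$\operatorname{cost}\big((\mathcal S\setminus\{o\})\cup\{x\}\big)\le(1+2\eta)^2\operatorname{cost}(\mathcal S).\tag{4}$$

If $\operatorname{cost}(\mathcal H)\le(1+2\eta)^2\operatorname{cost}(\mathcal S)$, any $o\in\mathcal S\setminus\mathcal H$ works, because the set on the left contains $\mathcal H$. Otherwise take $o$ from Lemma 3 and apply Lemma 2 to $\mathcal P_o$. Sending the clients of $\mathcal P_o$ to $x$ and keeping all other assignments gives (4).

Independently of $y$, we have $\mathcal T=\tau(o)$ with probability $1/N$. Suppose that both events occur. Then $o$ is eligible in step 6, so the round adds a facility $x$ with $\tau(x)=\tau(o)$ and $\|x-y\|\le\|o-y\|$.

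If $x\in\mathcal S$, then $opt(\mathcal H\cup\{x\})=opt(\mathcal H)$. If $x\notin\mathcal S$, then $(\mathcal S\setminus\{o\})\cup\{x\}$ has the same size and label counts as $\mathcal S$. It is thus a feasible set of size $h$ containing $\mathcal H\cup\{x\}$, and (4) gives the claim. □

## E Proof of Lemma 5

For each coordinate $i$, choose a bucket $b_i\in\{1,\dots,\tilde d\}$ and a sign $s_i\in\{-1,1\}$, all uniformly and independently. The linear map $\varphi(v)_b=\sum_{i:\,b_i=b}s_iv_i$ can be evaluated in $O(d+\tilde d)$ time. For fixed $v$,

$$Z:=\|\varphi(v)\|^2-\|v\|^2=2\sum_{i<j}s_is_jv_iv_j\,\mathbf 1[b_i=b_j].$$

The product of two distinct summands has mean zero because of the signs. So

$$\mathbb EZ^2=\frac4{\tilde d}\sum_{i<j}v_i^2v_j^2\le\frac{2\|v\|^4}{\tilde d}.$$

By Markov's inequality, $|Z|>\xi\|v\|^2$ has probability at most $2/(\tilde d\xi^2)\le1/(5n^2)$. A union bound over the fewer than $n^2/2$ differences of input points completes the proof. □

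## F The Cost of Reading the Input

This appendix is not used in the proof of Theorem 1. It shows that the term $O(nd)$ is necessary when the points are given as arrays of coordinates.

Let $k=\ell=\alpha_1=\beta_1=1$, let $n>25$, and let $d$ be a multiple of 10. In an instance $\mathcal I_0$, place one client at the origin and $n-1$ facilities, all with label 1, at independent uniformly random standard basis vectors. Obtain $\mathcal I$ by moving a uniformly random facility $f$ to the origin. The only approximate solution of $\mathcal I$ is $\{f\}$.

Consider an algorithm that reads at most $nd/100$ coordinates. Fix its random choices and run it on $\mathcal I_0$. At most $n/10$ facilities have more than $d/10$ coordinates read. For each facility, the probability that its nonzero coordinate is among the first $d/10$ read from it is at most $1/10$. In expectation, the run therefore sees the nonzero coordinate of at most $n/5$ facilities.

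Unless $f$ is one of these facilities, the algorithm gives the same output on $\mathcal I$ as on $\mathcal I_0$. Since $f$ is independent of the run on $\mathcal I_0$, the success probability on $\mathcal I$ is at most $(n/5+1)/(n-1)<1/4$. Thus $\Omega(nd)$ time is necessary. For $d=10\cdot2^{\lceil\sqrt n\rceil}$, this exceeds $O(d\log d)+n^{O(1)}$, so a term $O(d\log d)$ can only be understood as a cost per point.
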